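# On the Number of Copies Required for Training of QNNs: A No-Free-Lunch Theorem for Every Schmidt Spectrum, With and Without Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum No-Free-Lunch (QNFL) theorem of Mandl, Barzen, Leymann, and Vietz bounds the risk of learning a unitary in terms of $\bar rt$, the total Schmidt rank of the training samples. It ignores the size of the Schmidt coefficients and the number of available copies. We (i) replace $\bar rt$ by an explicit effective dimension that depends on the number of copies and on the whole spectrum of the average training input. The bound applies to every training set, and its error vanishes uniformly as the dimension grows. There are two effective dimensions: one for learners that output a Quantum Neural Network (QNN), and one for learners that keep the data in a quantum memory. We (ii) show that both bounds are asymptotically attained by every single entangled sample, and by sets of samples that meet a quantitative non-orthogonality condition. For unlimited copies, we (iii) give the exact minimal risk of every training set in every dimension.

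## 1 Introduction

A QNN learns an unknown unitary $U$ on $\mathbb C^d$ from input states and their images. QNFL theorems limit how well this can be done on average over $U$ [2, 3]. For $t$ inputs that are entangled with a reference system and have average Schmidt rank $\bar r$, Mandl et al. [1] show that a perfectly trained QNN has expected risk

$$R\ \ge\ 1-\frac{(\bar rt)^2+d+1}{d(d+1)}.\tag{1}$$

This bound is vacuous once $\bar rt\ge d$, even if all but one of the Schmidt coefficients of each sample are tiny. The reason is that it treats every output as completely known. A physical learner receives finitely many copies, and these reveal little about directions of small weight.

**Contributions.** Let $\rho$ be the average reduced state of the inputs and $n$ the total number of copies. We (i) prove

$$R\ \ge\ 1-\frac{\Delta(n\rho)^2}{d^2}-o(1),\qquad \Delta(n\rho)\le\operatorname{rank}\rho\le\bar rt,$$

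uniformly over all training sets and all $n$. Here $\Delta=\Delta_{\mathrm c}$ for QNNs trained with arbitrary collective measurements, and $\Delta=\Delta_{\mathrm q}$ for learners with quantum memory. Both are explicit. For instance,

$$\Delta_{\mathrm q}(M)=\frac2\pi\int_0^1\inf_{w>0}\Big[\operatorname{Tr}\arctan\frac Mw+(1-y^2)w\Big]\,dy.\tag{2}$$

We (ii) give matching learners for every spectrum of $\rho$. This determines the advantage of quantum memory as a function of the Schmidt coefficients, and the best risk available with any prescribed Schmidt ranks. We also (iii) sharpen (1) to an equality for unlimited copies.

Section 2 fixes the model. Section 3 proves the lower bound, and Section 4 studies when it is attained. Section 5 discusses related work and Section 6 concludes. Four technical proofs are in the appendix.

## 2 Background, Fundamentals, and Problem Statement

### 2.1 Supervised Learning with Entangled Samples

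A training set $S$ has known inputs $\psi_1,\dots,\psi_t\in\mathbb C^d\otimes\mathcal H_R$ and outputs $(U\otimes I)\psi_a$. States are understood up to phase, and $U$ is Haar distributed. The reduced state $\rho_a$ of $\psi_a$ on $\mathbb C^d$ has rank $r_a$. The supports of the $\rho_a$ span the *known subspace*, of dimension $D\le\sum_ar_a=\bar rt$.

The risk of a hypothesis is its infidelity with $U|x\rangle$, averaged over uniformly random pure states $|x\rangle$. If the hypothesis is a channel with Kraus operators $K_e$, its expected risk is [4]

$$R=1-\frac{d+T}{d(d+1)},\qquad T=\mathbb E\sum_e|\operatorname{Tr}U^\dagger K_e|^2.$$

We call $T$ the *score*. Thus $R=1-T/d^2+O(1/d)$, and (1) says that $T\le(\bar rt)^2+1$.

### 2.2 Learning from Finitely Many Copies

The learner receives $n$ independent examples. Each consists of a label $a$, drawn with a known probability $p_a>0$, and one copy of $(U\otimes I)\psi_a$. We regard the weights as part of $S$ and put

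$$\rho=\sum_ap_a\rho_a,\qquad M=n\rho.$$

We consider two types of learners.

* A *QNN learner* (type c) measures all examples jointly and outputs a classical description of a unitary $V$.
* A *memory learner* (type q) applies an arbitrary channel to the examples and one test state, and outputs a prediction.

Their minimal expected risks satisfy $R_{\mathrm q}(S,n)\le R_{\mathrm c}(S,n)$. Neither type is required to train perfectly.

### 2.3 Coherent States and Schur–Weyl Duality

Let $\mathcal F=\bigoplus_N\operatorname{Sym}^N(\mathbb C^d\otimes\mathbb C^d)$, with annihilation operators $\mathsf a_{ij}$. For a $d\times d$ matrix $B$, the normalized coherent state $|B\rangle$ satisfies $\mathsf a_{ij}|B\rangle=B_{ij}|B\rangle$. Averaging it over the phase of $B$ gives a Poisson number, with mean $\|B\|_F^2$, of copies of the bipartite state with coefficient matrix $B/\|B\|_F$. On $\mathbb C^d\otimes\mathcal F$ we define

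$$\mathsf A=\sum_{ij}|i\rangle\langle j|\otimes\mathsf a_{ij}.$$

We use the following standard facts [7]. The space $(\mathbb C^d)^{\otimes N}$ decomposes as $\bigoplus_\lambda Q_\lambda\otimes\Sigma_\lambda$, over partitions of $N$ with at most $d$ rows. Here $Q_\lambda$ carries the irreducible representation $\pi_\lambda$ of $U(d)$, of dimension $d_\lambda$. The space $\Sigma_\lambda$ carries that of the symmetric group, of dimension $f_\lambda$. Accordingly $\mathcal F=\bigoplus_\lambda Q_\lambda\otimes Q'_\lambda$, where the prime marks the reference side.

Put $\ell_i=\lambda_i+d-i$. If $\mu=\lambda+e_i$ is a partition and $x=\ell_i+1$, then

$$\frac{d_\mu}{d_\lambda}=\prod_{l\ne i}\frac{\ell_i+1-\ell_l}{\ell_i-\ell_l}=\frac{x\,f_\mu}{(|\lambda|+1)f_\lambda},\qquad\sum_{\mu}f_\mu\le(|\lambda|+1)f_\lambda.\tag{3}$$

The operator $\mathsf{AA}^\dagger$ equals $d$ plus the sum of the swaps between $\mathbb C^d$ and the first half of each particle. By the spectrum of the Jucys–Murphy elements, it acts as $x$ on the component $Q_\mu\subset\mathbb C^d\otimes Q_\lambda$.

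### 2.4 Problem Statement

Equation (1) leaves two questions open.

*RQ1: How do the Schmidt coefficients and the number of copies limit the risk of each type of learner?*

*RQ2: Which training sets attain these limits?*

Section 3 answers the first and Section 4 addresses the second.

## 3 Proving the QNFL Theorem for Finitely Many Copies

Write $d\omega(s)=ds/(\pi\sqrt s)$ on $(0,\infty)$, so that $\int d\omega(s)/(s+x)=x^{-1/2}$.

> **Definition 1 (Effective dimensions).** Let $M$ have eigenvalues $m_1,\dots,m_d\ge0$. Put $\Gamma=I$ for type c and $\Gamma=M$ for type q, with corresponding eigenvalues $\Gamma_j$. Let $c_j=\sqrt{m_j\Gamma_j}$, and let $v=v(s)$ be the unique positive solution of
> $$\frac sv+\sum_{j=1}^d\frac{\Gamma_j}{v+c_j^2}=1.\tag{4}$$
> The effective dimension is
> $$\Delta(M)=\int_0^\infty\sum_{j=1}^d\frac{c_j}{v(s)+c_j^2}\,d\omega(s).\tag{5}$$

Equation (4) gives $s\le v\le s+\operatorname{Tr}\Gamma$. Each nonzero eigenvalue therefore contributes between $c_j/(c_j^2+\operatorname{Tr}\Gamma)^{1/2}$ and $1$. Hence $\Delta(n\rho)\le D\le\bar rt$, and $\Delta(n\rho)\to D$ as $n\to\infty$.

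**Theorem 1.** *There is a sequence $\varepsilon_d\to0$ such that, for every training set $S$ in dimension $d$ and every $n$,*

$$R_{\mathrm c}(S,n)\ge1-\frac{\Delta_{\mathrm c}(n\rho)^2}{d^2}-\varepsilon_d,\qquad R_{\mathrm q}(S,n)\ge1-\frac{\Delta_{\mathrm q}(n\rho)^2}{d^2}-\varepsilon_d.$$

It suffices to prove $\sqrt T\le\Delta+o(d)$ along an arbitrary sequence of instances with $d\to\infty$. Section 3.1 reduces the data to a coherent state, and Section 3.2 evaluates a resolvent in that state. Sections 3.3 and 3.4 treat the two types of learners.

We take $M$ diagonal. Rescaling $\Gamma$ does not change $\Delta$, so in the proofs we use

$$\Gamma=I/d\quad\text{(type c)},\qquad\Gamma=M/d^2\quad\text{(type q)}.$$

With this normalization,

$$\frac1d\sum_j\frac{c_j}{v+c_j^2}\le1.\tag{6}$$

For type c this follows from (4) by Cauchy–Schwarz. For type q the left side equals $1-s/v$. If $\|M\|=O(d)$, the left side is also $O(1/s)$. The function $\min(1,1/s)$ is $\omega$-integrable, and we use it for dominated convergence.

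### 3.1 Reduction to a Coherent State

We allow eigenvalues $m_j=\infty$. Such an eigenvalue is omitted from (4) and contributes $1$ to (5).

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta>0$, independent of $d$, such that*

$$\frac1d\sum_j\Big|\frac d{d+m_j}-\frac d{d+m'_j}\Big|\le\delta\quad\Longrightarrow\quad|\Delta(M)-\Delta(M')|\le\varepsilon d.$$

*(The proof is in Appendix A.)*

The state $\sum_a\sqrt{p_a}\,\psi_a\otimes|a\rangle$ purifies $\rho$. Applying $U$ and measuring the label produces one example. We may therefore give the learner $n$ copies of $(U\otimes I)\psi$ instead, where $\psi=\sum_j\sqrt{\rho_{jj}}\,|jj\rangle$.

Let $T^*(M)$ be the best score obtainable from $|U\sqrt M\rangle$. The score and the Haar measure are invariant under a global phase of $U$. So $T^*(M)$ is also the best score from a Poisson number of copies with mean $\operatorname{Tr}M$.

Extra copies only help, so by Lemma 1 we may assume $n\ge d$. A Poisson variable with mean $n'=n+n^{2/3}$ is then at least $n$ with probability $1-o(1)$. Thus $T\le T^*(n'\rho)+o(d^2)$, while $\Delta(n'\rho)=\Delta(n\rho)+o(d)$.

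Next fix a large $K$. Reveal to the learner the $d_1$ columns of $U$ with $m_j>Kd$, and let $M_2$ be the remaining block of $M$. What is left unknown is a Haar unitary between known spaces of dimension $d-d_1$. The triangle inequality gives

$$\sqrt{T^*(M)}\le d_1+\sqrt{T^*(M_2)}.$$

Here the hypothesis is compressed to the remaining spaces. A compressed channel can be completed to a channel. A compressed unitary is the mean of two unitaries and can be replaced by a random one of them. Neither step lowers the score.

The number $d_1+\Delta(M_2)$ is the effective dimension obtained by moving the large eigenvalues to $\infty$. For large $K$ it is within $\varepsilon d$ of $\Delta(M)$. If $d-d_1\le\varepsilon d$, then $\sqrt{T^*(M_2)}\le\varepsilon d$. Otherwise $\|M_2\|\le(K/\varepsilon)(d-d_1)$. It therefore remains to prove

$$\sqrt{T^*(M)}\le\Delta(M)+o(d)\qquad\text{when }\|M\|=O(d).\tag{7}$$

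The case $M=0$ is trivial. In the rest of this section, $n=\operatorname{Tr}M>0$ and $\rho=M/n$.

### 3.2 A Resolvent Estimate

Put $Z=\mathsf A\Gamma^{1/2}$ and $G_s=(s+ZZ^\dagger)^{-1}$. Since $Z$ lowers the particle number by one, $G_s$ is defined on each finite-dimensional number sector. For $e,f\in\mathbb C^d$, the matrix element $\langle e|G_s|f\rangle$ is an operator on $\mathcal F$.

**Lemma 2.** *Fix $s>0$. Suppose that $\|\Gamma\|=O(1/d)$, that $C=B\Gamma^{1/2}$ has norm at most $d^{O(1)}$, and that $s\le v=O(1)$. Put $g=(v+CC^\dagger)^{-1}$ and $g'=(v+C^\dagger C)^{-1}$. If $s/v+\operatorname{Tr}\Gamma g'\to1$, then uniformly over unit vectors $e,f$,*

$$\big\|\langle e|(G_s-g)|f\rangle\,|B\rangle\big\|\to0,\qquad\big\|\langle e|(Z^\dagger G_s-C^\dagger g)|f\rangle\,|B\rangle\big\|\to0.$$

*(The proof is in Appendix B.)*

By (4), the lemma applies to $B=\sqrt M$, with $C=\operatorname{diag}(c_j)$ and $v=v(s)$.

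### 3.3 Learners with Quantum Memory

We first compare an arbitrary learner with port-based teleportation [9]. On registers $0,1,\dots,N$, let $\eta_i=|\psi\rangle\langle\psi|_{0i}\otimes\rho^{\otimes(N-1)}$.

**Lemma 3.** *A memory learner with $N$ copies of $(U\otimes I)\psi$ has score at most*

$$d+\max\Big\{\sum_{i=1}^N\operatorname{Tr}\Pi_i\eta_i:\ \Pi_i\ge0,\ \sum_i\Pi_i\le I\Big\}.$$

*(The proof is in Appendix C.)*

Let $J_i$ be the isometry that inserts $\psi$ into registers $0$ and $i$. Put $\alpha=n/d^2=O(1)$ and

$$H=\alpha\sum_iJ_iJ_i^\dagger,\qquad\Theta=\alpha J_i^\dagger H^{-1/2}J_i,\qquad\tau=\rho^{-1}\otimes\rho^{\otimes N},$$

with inverses taken on supports. The operator $\Theta$ acts on $N-1$ registers. It is positive definite, permutation invariant, and independent of $i$.

We have $\tau J_i=J_i\rho^{\otimes(N-1)}$. Hence $\eta_i=\tau J_iJ_i^\dagger$, the operator $\tau$ commutes with $H$, and $\rho^{\otimes(N-1)}$ commutes with $\Theta$. Moreover, $\sqrt\alpha\,H^{-1/4}J_i\Theta^{-1/2}$ is an isometry, so

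$$\alpha J_i\Theta^{-1}J_i^\dagger\le H^{1/2}.$$

For $b>0$, let $P_b$ project onto the eigenvalues of $\Theta$ above $b$. Since $I\le b\Theta^{-1}+P_b$,

$$\eta_i\le\frac b\alpha\,\tau H^{1/2}+J_iP_b\,\rho^{\otimes(N-1)}J_i^\dagger.$$

Also $\operatorname{Tr}\tau H^{1/2}=N\langle\Theta\rangle$, with the expectation taken in $\rho^{\otimes(N-1)}$. The maximum in Lemma 3 is thus at most $N(b\langle\Theta\rangle/\alpha+\langle P_b\rangle)$. For Poisson $N$ we have $\mathbb E[N\phi(N-1)]=n\,\mathbb E\phi(N)$. Therefore

$$T^*(M)\le d+d^2\,b\,\langle\Theta\rangle+n\langle P_b\rangle,\tag{8}$$

where $\Theta$ now acts on the reference halves of the particles of $|\sqrt M\rangle$.

It remains to show that $\Theta$ concentrates. On $\mathbb C^d\otimes\mathcal F$, the operator $H$ equals $Z^\dagger Z$. The Woodbury identity, applied to the term $\alpha J_iJ_i^\dagger$ of $H$, gives

$$\Theta=\int\frac{F_s}{1+F_s}\,d\omega(s),\qquad F_s=\sum_j\Gamma_j\langle j|(s+Z^\dagger Z)^{-1}|j\rangle.$$

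Now use $s(s+Z^\dagger Z)^{-1}=I-Z^\dagger G_sZ$ and $Z|j\rangle|\sqrt M\rangle=c_j|j\rangle|\sqrt M\rangle$. By Lemma 2, up to a vector of norm $o(1)$, the operator $F_s$ multiplies $|\sqrt M\rangle$ by

$$\frac1s\sum_j\Gamma_j\Big(1-\frac{c_j^2}{v+c_j^2}\Big)=\frac vs-1.$$

The function $x/(1+x)$ is Lipschitz on $[0,\infty)$, and $0\le F_s\le\alpha/s$. Since $\int(1-s/v)\,d\omega=\Delta_{\mathrm q}/d$, dominated convergence gives

$$\big\|(\Theta-\Delta_{\mathrm q}/d)\,|\sqrt M\rangle\big\|\to0.$$

Take $b=\Delta_{\mathrm q}/d+\varepsilon$ in (8). Then $\langle P_b\rangle\to0$, and letting $\varepsilon\to0$ proves (7) for type q.

### 3.4 Learners that Output a QNN

**The error distribution.** For each number $N$ of copies, the measurement may be taken covariant [8]. It then has a density $\pi(V)\Xi\pi(V)^\dagger$, where $\pi(V)=(V\otimes I)^{\otimes N}$. The error $W=V^\dagger U$ has density $\|\varphi_N(W)\|^2$, where $\varphi_N(W)=\Xi^{1/2}\pi(W)\psi^{\otimes N}$. Completeness of the measurement gives

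$$\int\langle\varphi_N(W),\varphi_N(WX)\rangle\,dW=(\operatorname{Tr}X\rho)^N=\sum_\lambda f_\lambda\operatorname{Tr}\pi_\lambda(X\rho).\tag{9}$$

Let $\varphi$ be the orthogonal sum of the $\varphi_N$, weighted by the square roots of the Poisson probabilities. Then

$$\sqrt T=\|(\operatorname{Tr}W)\varphi\|\le\sum_j\|W_{jj}\varphi\|.\tag{10}$$

We bound the term $j=d$. The others follow by permuting the basis.

Expand $\varphi=\sum\sqrt{d_\lambda}\,\pi_\lambda(W)_{\xi\zeta}\,\varphi_{\lambda\xi\zeta}$ in the Gelfand–Tsetlin basis. The labels $\xi$ and $\zeta$ are basis vectors of representations $\beta$ and $\gamma$ of $U(d-1)$ that interlace $\lambda$. Comparing coefficients in (9) yields

$$\sum_\xi\|\varphi_{\lambda\xi\zeta}\|^2=P(\lambda,\zeta):=e^{-n}\frac{f_\lambda}{|\lambda|!}\,\pi_\lambda(M)_{\zeta\zeta}.\tag{11}$$

Thus the data fix the law of $(\lambda,\gamma)$, while the learner controls $\beta$. The aim is a bound in which $\beta$ does not appear.

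**Multiplication by $W_{dd}$.** Put $k_l=\gamma_l+d-1-l$ for $l<d$, and

$$w^+_{\lambda\gamma}(i)=\frac{\prod_l(\ell_i-k_l)}{\prod_{l\ne i}(\ell_i-\ell_l)},\qquad w^-_{\lambda\gamma}(i)=\frac{\prod_l(\ell_i-k_l-1)}{\prod_{l\ne i}(\ell_i-\ell_l)}.$$

By interlacing and Lagrange interpolation, both are probability vectors. They vanish when $\lambda\pm e_i$, respectively, is not interlaced by $\gamma$. The Clebsch–Gordan formula ([5, §18.2.10]; see also [6, Eqs. (8)–(9)]) states that

$$|\lambda,\zeta\rangle\otimes|d\rangle=\sum_iC_i\,|\lambda+e_i,\zeta\rangle,\qquad|C_i|^2=w^+_{\lambda\gamma}(i).$$

Multiplication by $W_{dd}$ therefore preserves $(\xi,\zeta)$. By (3), its matrix entry from $\lambda$ to $\mu=\lambda+e_i$ has squared modulus

$$\frac{d_\lambda}{d_\mu}w^+_{\lambda\beta}(i)w^+_{\lambda\gamma}(i)=w^+_{\lambda\gamma}(i)\,w^-_{\mu\beta}(i)=w^+_{\lambda\beta}(i)\,w^-_{\mu\gamma}(i).\tag{12}$$

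For $\sigma>0$, define $Y_\sigma$ by multiplying this entry by $\sqrt x/(\sigma+x)$, where $x=\ell_i+1$. Then $W_{dd}=\int Y_\sigma\,d\omega(\sigma)$. With $\chi_\gamma=\prod_l(\sigma+1+k_l)$, partial fractions give

$$u_{\lambda\gamma}:=\sum_i\frac{w^+_{\lambda\gamma}(i)}{\sigma+\ell_i+1}=\frac{\chi_\gamma}{\prod_i(\sigma+\ell_i+1)},$$

$$h_{\lambda\gamma}:=\sum_i\frac{w^-_{\lambda\gamma}(i)\,\ell_i}{\sigma+\ell_i}=1-\frac{\sigma\chi_\gamma}{\prod_i(\sigma+\ell_i)}.$$

In particular, $0\le h\le1$ and $h_{\mu\gamma}\le h_{\lambda\gamma}+1/(\sigma+1)$.

**Lemma 4.** *For every measurement, $\|Y_\sigma\varphi\|^2\le\mathbb E_P\big[u_{\lambda\gamma}\big(h_{\lambda\gamma}+\tfrac1{\sigma+1}\big)\big]$.*

*Proof.* Fix $(\xi,\zeta)$ and drop these labels. The first factorization in (12) and Cauchy–Schwarz give

$$\|(Y_\sigma\varphi)_\mu\|^2\le h_{\mu\beta}\sum_{\lambda=\mu-e_i}\frac{w^+_{\lambda\gamma}(i)}{\sigma+x}\|\varphi_\lambda\|^2.$$

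The second factorization gives the same inequality with $\beta$ and $\gamma$ exchanged. If $\chi_\beta\ge\chi_\gamma$, use the first inequality together with $h_{\mu\beta}\le h_{\mu\gamma}$. Otherwise, use the second together with $u_{\lambda\beta}\le u_{\lambda\gamma}$. This choice does not depend on $\lambda$ or $\mu$. In both cases, the sum over $\mu$ is at most

$$\sum_\lambda u_{\lambda\gamma}\Big(h_{\lambda\gamma}+\frac1{\sigma+1}\Big)\|\varphi_\lambda\|^2.$$

Now sum over $(\xi,\zeta)$ and apply (11). ∎

**Evaluating the bound.** Equations (3) and (11) give

$$x\,P(\mu,\zeta)\,w^-_{\mu\gamma}(i)=m_d\,P(\lambda,\zeta)\,w^+_{\lambda\gamma}(i).$$

Dividing by $\sigma+x$ and summing shows that $\mathbb Eh=m_d\,\mathbb Eu$.

Set $\sigma=sd$ and $\tilde u=d\cdot u$. By Section 2.3 and the Clebsch–Gordan formula, $\langle d|G_s|d\rangle$ is diagonal in the Gelfand–Tsetlin basis of $Q_\lambda$, with entries $\tilde u_{\lambda\gamma}$. In the state $|\sqrt M\rangle$ these labels have law $P$. Lemma 2 thus gives $\tilde u=(v+c_d^2)^{-1}+o(1)$ in $L^2(P)$. Since $\mathbb Eh=c_d^2\,\mathbb E\tilde u$, we obtain, uniformly in the column $j$,

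$$e_j(s):=\mathbb E\Big[\tilde u\Big(h+\frac1{sd+1}\Big)\Big]=\frac{c_j^2}{(v+c_j^2)^2}+o(1).$$

By (10) and Lemma 4, $\sqrt T\le\int\sum_j\sqrt{e_j(s)}\,d\omega(s)$. To pass to the limit, note that (3) gives, on each component $\lambda$,

$$\sum_j\langle j|G_s|j\rangle=d\sum_\mu\frac{d_\mu/d_\lambda}{sd+x}\le d.\tag{13}$$

Hence $d^{-1}\sum_j\sqrt{e_j(s)}\le\sqrt2$. The same average is $O(1/s)$, because $\tilde u\le1/s$ and $\mathbb Eh\le c_j^2/s$. Dominated convergence proves (7) for type c and completes the proof of Theorem 1. ∎

## 4 Effect of the Training Sample Structure on the Risk

Theorem 1 depends on the samples only through $\rho$. Their overlaps decide whether the learner can also find the relative phases of the outputs. Section 4.1 describes this exactly for unlimited copies, and Section 4.2 gives a sufficient condition for finitely many. Sections 4.3 and 4.4 draw consequences.

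### 4.1 Unlimited Copies

Join samples $a$ and $b$ if $\operatorname{Tr}\rho_a\rho_b>0$. The supports in each connected component span a subspace with projector $P_k$ and dimension $D_k$. These subspaces are mutually orthogonal, so $\sum_kD_k=D$.

**Theorem 2.** *Among all hypothesis channels that depend on $U$ only through the output states, the minimal expected risk is exactly*

$$1-\frac{d+\sum_kD_k^2+\mathbf 1[D<d]}{d(d+1)}.$$

*Every perfectly trained unitary attains it. In particular, this is a lower bound on $R_{\mathrm q}(S,n)$ for all $n$.*

*Proof.* A unitary $X$ fixes $\psi_a$ up to phase exactly when it is a scalar on the support of $\rho_a$. Non-orthogonal supports force equal scalars. The stabilizer $\mathcal G$ of the inputs thus consists of independent phases on the $P_k$ and an arbitrary unitary on the complement, whose projector we call $Q$.

Replacing $U$ by $UX$ with $X\in\mathcal G$ does not change the data. Averaging over $X$ gives

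$$T=\mathbb E\sum_e\Big(\sum_k|\operatorname{Tr}P_kU^\dagger K_e|^2+\frac{\|QU^\dagger K_eQ\|_F^2}{d-D}\Big),$$

where the last term is absent if $D=d$. By Cauchy–Schwarz and $\sum_eK_e^\dagger K_e=I$, the terms contribute at most $D_k^2$ and $1$. Perfect training means $U^\dagger V\in\mathcal G$, which gives equality. ∎

Since $\sum_kD_k^2\le(\bar rt)^2$, this implies (1). It gives the term $\sum_ar_a^2$ of [1] when the supports are pairwise orthogonal in $\mathbb C^d$. Orthogonality that arises only in the reference system does not have this effect.

### 4.2 Quantitative Non-Orthogonality

The next definition is a quantitative counterpart of the orthogonal partitioning resistance of [1].

> **Definition 2 (Resistant training samples).** The set $S$ is *$\kappa$-resistant* if, for all complex $z_1,\dots,z_t$ of modulus one,
> $$\sum_{a,b}p_ap_b\operatorname{Tr}(\rho_a\rho_b)\,|z_a-z_b|^2\ \ge\ \kappa\operatorname{Tr}(\rho^2)\sum_{a,b}p_ap_b\,|z_a-z_b|^2.$$

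The number $\operatorname{Tr}\rho^2$ is the average overlap. The condition therefore holds, for example, if every overlap is at least $\kappa$ times the average.

**Theorem 3.** *Let $d\to\infty$, and assume one of the following.*

*(a) $t=1$, with arbitrary Schmidt coefficients and arbitrary $n$.*

*(b) $S$ is $\kappa$-resistant for a fixed $\kappa>0$, with $t=o(d^{3/2})$ and $n=O(d^2)$.*

*Then, for each type of learner,*

$$R(S,n)=1-\frac{\Delta(n\rho)^2}{d^2}+o(1).$$

The learner first turns its examples into a nearly correct coherent state. It then uses the following lemma.

**Lemma 5.** *Let $\|M\|=O(d)$ and $\varepsilon>0$. For each type there is a learner, depending only on $M$ and $\varepsilon$, with the following property. If $\|B-\theta U\sqrt M\|_F=o(d)$ for some phase $\theta$, its score on $|B\rangle$ for the target $U$ satisfies $\sqrt T\ge\Delta(M)-\varepsilon d-o(d)$.*

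*Proof.* The matrix $C=B\Gamma^{1/2}$ is within $o(\sqrt d)$ of $\theta U\operatorname{diag}(c_j)$ in Frobenius norm. Up to scalar factors, $gC$ and $g'$ are blocks of the resolvent of $\left(\begin{smallmatrix}0&C\\C^\dagger&0\end{smallmatrix}\right)$ at $i\sqrt v$. They are therefore Lipschitz in $C$ for this norm. So Lemma 2 applies with $v=v(s)$, and for every fixed $s$,

$$\operatorname{Tr}U^\dagger\langle B|G_sZ|B\rangle=\theta\sum_j\frac{c_j}{v+c_j^2}+o(d).\tag{14}$$

*Type q.* The operator $\mathsf K=\int_\delta^{1/\delta}G_sZ\,d\omega(s)$ is a contraction. Use it as one Kraus operator of a channel on the test state and $\mathcal F$, and then discard $\mathcal F$. The score is at least $|\operatorname{Tr}U^\dagger\langle B|\mathsf K|B\rangle|^2$. For small $\delta$, (6) and (14) prove the claim.

*Type c.* Represent $\mathcal F$ by functions of a matrix $z$, with $\mathsf a_{ij}^\dagger$ acting as multiplication by $z_{ij}$. Multiply the component $\lambda$ by $(|\lambda|!\,d_\lambda/f_\lambda)^{1/2}$ and evaluate at $z=\overline V$, where $V\in U(d)$. This map is an isometry into $L^2(U(d))$. To check this, apply Schur orthogonality to the unnormalized coherent states

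$$e^{\operatorname{Tr}z^{\mathsf T}B}=\sum_\lambda\frac{f_\lambda}{|\lambda|!}\operatorname{Tr}\pi_\lambda(z^{\mathsf T}B).$$

The learner applies the isometry and measures $V$. By (3), multiplication by $\overline V_{ij}$ corresponds to $\mathsf a_{ij}^\dagger$ with its block $\lambda\to\mu$ divided by $\sqrt x$. By covariance, the block $\mu\to\lambda$ of $\mathsf A$ maps into the component on which $\mathsf{AA}^\dagger=x$. Hence

$$\mathbb EV=\langle B|(\mathsf{AA}^\dagger)^{-1/2}\mathsf A|B\rangle=\int\langle B|G_sZ|B\rangle\,d\omega(s).$$

The left side of (14) has modulus at most $(\operatorname{Tr}\langle G_s\rangle\operatorname{Tr}\langle Z^\dagger G_sZ\rangle)^{1/2}$. This is $O(d\min(1,1/s))$, by (13), $Z^\dagger G_sZ\le I$, and $\|C\|_F^2=O(d)$. Dominated convergence gives $|\operatorname{Tr}U^\dagger\mathbb EV|=\Delta_{\mathrm c}(M)+o(d)$, and Jensen's inequality finishes the proof. ∎

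*Proof of Theorem 3.* The lower bound is Theorem 1. If $n=o(d^2)$, then $\Delta=o(d)$ by Lemma 1 and nothing more is needed. Passing to subsequences, assume $n=\Omega(d^2)$. With probability $1-o(1)$ the learner can simulate a Poisson number of examples with mean $n-n^{2/3}$. By Lemma 1 we may call this mean $n$ again.

Let $E_a$ be the coefficient matrix of $\sqrt{np_a}\,\psi_a$, and put $E=[E_1\cdots E_t]$, so that $EE^\dagger=M$. The numbers of copies of the different samples are independent Poisson variables. The data are therefore the product of the coherent states $|\theta_aUE_a\rangle$, with unknown independent uniform phases $\theta_a$.

In case (b), split off a fraction $\varepsilon$ of every mode and measure it by heterodyne detection. This gives matrices

$$O_a=\theta_aU(\sqrt\varepsilon E_a+X_a),$$

where the $X_a$ have independent standard complex Gaussian entries. The remaining state is coherent, with amplitudes $\sqrt{1-\varepsilon}\,\theta_aUE_a$.

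Choose phases $\hat\theta_a$ that maximize $\|\sum_a\hat\theta_a^{-1}O_aE_a^\dagger\|_F$, and undo them. Appendix D shows that, with probability $1-o(1)$, the residual phases $z_a=\theta_a/\hat\theta_a$ satisfy

$$\sum_ap_a|z_a-\theta|^2=o(1)\tag{15}$$

for some phase $\theta$. As $n=O(d^2)$, the joint amplitude is now within $o(d)$ of $\sqrt{1-\varepsilon}\,\theta UE$ in Frobenius norm. In case (a), attenuation alone gives this amplitude exactly.

Let $M'$ be $M$ with its eigenvalues capped at $Kd$. There is a known contraction $\Lambda$ with $E\Lambda=\sqrt{M'}$. Passive linear optics multiplies coherent amplitudes on the right by $\Lambda$. The resulting state satisfies the hypothesis of Lemma 5 for $(1-\varepsilon)M'$. Finally, let $\varepsilon\to0$ and $K\to\infty$, and use Lemma 1. ∎

### 4.3 Effect of the Schmidt Ranks

We can now state the sharp bound in the variables of (1).

**Corollary 1.** *Prescribe any Schmidt ranks $r_1,\dots,r_t$, and put $D_0=\min(d,\bar rt)$. The infimum of $R(S,n)$ over training sets with these ranks is $1-\Delta_0^2/d^2+o(1)$, uniformly in the ranks and in $n\ge1$, where*

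$$\Delta_0=\frac{2D_0}\pi\int_0^\infty\frac{\sqrt y}{(1+y)^2}\Big[1-\frac{D_0^2}{n(1+y)}-\mathbf 1_{\text{type c}}\,\frac{D_0(d-D_0)}{ny}\Big]_+^{1/2}dy.$$

*Proof.* Use $\Gamma=I$ or $\Gamma=M$, and put $\Phi(v)=\sum_k\Gamma_k/(v+c_k^2)$. Integrating (5) by parts and substituting $s=v(1-\Phi(v))$ gives

$$\Delta(M)=\frac2\pi\int_0^\infty\sqrt{v\,[1-\Phi(v)]_+}\ \sum_j\frac{c_j}{(v+c_j^2)^2}\,dv.$$

This equals $\Delta_0$ for the flat spectrum, which has $D_0$ eigenvalues $n/D_0$. With $v_y=\inf\{v>0:\Phi(v)\le1-y^2\}$, the layer-cake formula turns it into

$$\Delta(M)=\int_0^1\sum_{j:\,m_j>0}F(c_j^2/v_y)\,dy,\qquad F(x)=\frac2\pi\Big(\arctan\sqrt x+\frac{\sqrt x}{1+x}\Big).$$

The function $F$ is increasing and concave, with $F(0)=0$ and $F(\infty)=1$.

Consider spectra of rank at most $D_0$ and trace $n$. For type c, the flat one minimizes $\Phi$ by convexity, and hence minimizes $v_y$. Jensen's inequality for $F$ then gives $\Delta\le\Delta_0$.

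For type q, the expression $\sum_j\arctan(m_j/w)+(1-y^2)w$ is convex in $w$ and has its infimum at $w=\sqrt{v_y}$. Its value there is $\frac\pi2\sum_jF(c_j^2/v_y)$, which proves (2). Formula (2) is symmetric and concave in the eigenvalues, so again $\Delta\le\Delta_0$. Theorem 1 now gives the lower bound.

For attainment we may assume $D_0=\Omega(d)$. By discarding examples and using Lemma 1, we may also assume $n\le Kd^2$ for a large constant $K$. Choose integers $0\le r'_a\le r_a$ with sum $D_0-1$, and put $p_a=r'_a/(D_0-1)$. Assign disjoint sets of $r'_a$ basis vectors to the samples, avoiding $|d\rangle$.

For $r'_a>0$, let $\phi_a$ be maximally entangled between the assigned vectors and the first $r'_a$ reference vectors. Put

$$\psi_a=\sqrt{1-\eta^2}\,\phi_a+\eta\,|d\rangle|1\rangle.$$

There are fewer than $d$ such samples, of Schmidt ranks at most $r'_a$. Distinct ones have overlap $\eta^4$, so the set is $\eta^4$-resistant. Its matrix $E$ is within $\sqrt{2K}\,\eta d$, in Frobenius norm, of the matrix for $\eta=0$, whose spectrum is flat of rank $D_0-1$.

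Mirsky's inequality for singular values, Lemma 1, and Theorem 3 give the claim as $\eta\to0$. For fixed $d$ and $n$, an arbitrarily small perturbation restores the exact ranks and positive weights, and it changes the risk arbitrarily little. ∎

### 4.4 Effect of the Schmidt Coefficients and of Quantum Memory

Equation (4) gives $s+\operatorname{Tr}\Gamma-\|M\Gamma\|\le v\le s+\operatorname{Tr}\Gamma$. When data are scarce, (5) therefore becomes

$$\Delta_{\mathrm q}^2=n\,\big(1+O(n\|\rho\|^2)\big),\qquad\Delta_{\mathrm c}^2=n\,\frac{(\operatorname{Tr}\sqrt\rho)^2}d\,\big(1+O(n\|\rho\|/d)\big).$$

In the setting of Theorem 3, let $\|\rho\|=O(1/d)$ and let $n/d^2$ be a small constant. To first order, a memory learner is then insensitive to the Schmidt coefficients. A QNN learner loses the factor $(\operatorname{Tr}\sqrt\rho)^2/d$, which is the fidelity of $\rho$ with the maximally mixed state.

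## 5 Related Work

The QNFL theorems of Poland et al. [2], Sharma et al. [3], and Mandl et al. [1] assume perfect training. Theorem 2 is an elementary completion of their eigenvector arguments. Yu et al. [12] study which datasets determine a unitary. Zhao et al. [11] give an information-theoretic QNFL theorem for classically described data.

Wang et al. [10] bound the error for finitely many single-copy measurements when a fixed observable is to be predicted. They ask about the effect of entangled measurements. Our results allow all measurements and concern the risk used in [1].

Bisio et al. [13] show that quantum memory does not help when the probe state is optimized over all uses of $U$. Yoshida et al. [14] identify that problem with optimal port-based teleportation. Lemma 3 is a comparison of the same kind for a prescribed, partially entangled sample. The proof in Section 3.3 uses a dual certificate modeled on the pretty good measurement, whose optimality for the standard teleportation protocols is due to Leditzky [18].

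The closest quantitative results fix $d$ and let $n\to\infty$. For a maximally entangled sample, the leading risk $d(d-1)/(4n)$ follows from Christandl et al. [16] and Jing et al. [17]. For freely chosen queries to an isometry, Yoshida, Miyazaki, and Murao [15] find the leading estimation error and prove an advantage for quantum memory. In contrast, Theorems 1 and 3 cover arbitrary spectra and the range $n\asymp d^2$, in which the risk is of constant order.

The measurement in Lemma 5 is the usual covariant one [19], written through the comparison of Fock and Hardy norms [20]. Chen [6] uses the same Clebsch–Gordan coefficients to estimate one column of a unitary. Lemma 2 is inspired by the creation operators of free probability [21]. The phase estimator is an instance of angular synchronization [22].

## 6 Conclusion

With finitely many copies, the role of $\bar rt$ in the QNFL theorem is taken by an effective dimension of $n\rho$. It has one form for trained QNNs and another for learners with quantum memory. Under the assumptions of Theorem 3, these forms determine the minimal risk, and the Schmidt ranks matter only through $\rho$.

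Theorems 1 and 3 have an additive error for which we give no rate, and we make no claim that the learners are efficient. The exact finite-copy risk of nearly orthogonal training sets that are not resistant remains open.

## Appendix

### A Proof of Lemma 1

Let $\mu$ be the empirical distribution of $x_j=m_j/d$ on the compact space $[0,\infty]$. Put $\gamma(x)=1$ for type c and $\gamma(x)=x$ for type q, and let $c(x)^2=x\gamma(x)$. Equations (4) and (5) read

$$\frac sv+\int\frac{\gamma}{v+c^2}\,d\mu=1,\qquad\frac\Delta d=\mu(\{\infty\})+\iint\frac c{v+c^2}\,d\mu\,d\omega(s).$$

They make sense for every probability measure $\mu$. Both integrands are continuous in $x$ on $[0,\infty]$ and vanish at $\infty$. The left side of the first equation is strictly decreasing in $v$, so $v(s)$ is weakly continuous in $\mu$. By (6) and dominated convergence, so is the part of the double integral with $s\le s_0$.

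For $s\ge s_0\ge4$ we have $\gamma/(v+c^2)\le1/(2\sqrt s)$, and hence $s\le v\le s(1+s^{-1/2})$. The remaining part, together with the atom at $\infty$, therefore equals

$$\frac2\pi\int\arctan\frac c{\sqrt{s_0}}\,d\mu+O(s_0^{-1/2}),$$

uniformly in $\mu$. Thus $\Delta/d$ is a uniform limit of weakly continuous functionals. By compactness, it is uniformly continuous for the Wasserstein distance induced by the metric $|(1+x)^{-1}-(1+x')^{-1}|$. ∎

### B Proof of Lemma 2

Displace $|B\rangle$ to the vacuum $|0\rangle$. Then $Z=C+L^\dagger$, where $L=\Gamma^{1/2}\mathsf A^\dagger$ creates one particle. For a $d\times d$ matrix $X$, the commutation relations give

$$\|L^\dagger XL-\operatorname{Tr}\Gamma X\|\le N\|\Gamma\|\|X\|\quad\text{on the $N$-particle sector}.\tag{16}$$

Indeed, the normally ordered remainder is a sum of $N$ terms. Each is a swap tensored with a matrix of norm at most $\|\Gamma\|\|X\|$.

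View $|0\rangle$ as a map $\mathbb C^d\to\mathbb C^d\otimes\mathcal F$, and define

$$y_N=(-gCL)^Ng|0\rangle,\qquad y=\sum_{N=0}^{N_0}y_N,\qquad N_0=\lfloor\sqrt d\rfloor.$$

Since $C^\dagger g^2C\le g'$, (16) gives $\|y_{N+1}\|^2\le(1-s/v+o(1))\|y_N\|^2$ for $N\le N_0$. The terms therefore decay geometrically.

Using $C^\dagger gC=I-vg'$, we can write

$$s+ZZ^\dagger=(I+L^\dagger C^\dagger g)(g^{-1}+CL)+(s-v+vL^\dagger g'L).$$

By (16) and the hypothesis on $v$, the last bracket has norm $o(1)$ on the sectors $N\le N_0$. Telescoping gives $(g^{-1}+CL)y=|0\rangle+CLy_{N_0}$, and $L^\dagger$ annihilates the vacuum. Consequently

$$\|(s+ZZ^\dagger)y-|0\rangle\|\le o(1)+d^{O(1)}e^{-\Omega(\sqrt d)}.$$

Since $\|G_s\|\le1/s$ and $\|Z^\dagger G_s\|\le s^{-1/2}$, we get $G_s|0\rangle=y+o(1)$ and $Z^\dagger G_s|0\rangle=(C^\dagger+L)y+o(1)$.

Apart from $g|0\rangle$ and $C^\dagger g|0\rangle$, every term on the right has the form $XLy_N$ with $X\in\{-gC,\,-C^\dagger gC,\,I\}$. These matrices have bounded norm. Applying (16) to $X^\dagger|e\rangle\langle e|X$ gives

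$$\|\langle e|XLy_N\|^2\le(N+1)\|\Gamma\|\|X\|^2\|y_N\|^2.$$

After contraction with $\langle e|$, these terms thus sum to $O(d^{-1/2})$. ∎

### C Proof of Lemma 3

Let $O$ be the output register and $0$ the test register. Put $\Omega=\sum_j|j\rangle_O|j\rangle_0\otimes\psi^{\otimes N}$. A learner is described by its conjugated Choi operator $\mathsf J\ge0$ on $O\otimes0\otimes\operatorname{Sym}^N$, with $\operatorname{Tr}_O\mathsf J=I$.

Its score is $\mathbb E_U\langle\Omega_U|\mathsf J|\Omega_U\rangle$, where $\Omega_U$ results from applying $\overline U$ to $O$ and $U$ to each copy. After averaging $\mathsf J$ over this action, it commutes with the action and the score is $\langle\Omega|\mathsf J|\Omega\rangle$.

We have $\overline{\mathbb C^d}\otimes Q_\lambda=\bigoplus_\nu Q_\nu$, over the nonincreasing sequences $\nu=\lambda-e_i$. Hence $\mathsf J=\bigoplus_\nu I_{Q_\nu}\otimes\mathsf J_\nu$, where $\mathsf J_\nu$ acts on

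$$\mathcal K_\nu=\bigoplus_{\lambda=\nu+e_i}\mathbb C^d_0\otimes Q'_\lambda.$$

By Schur's lemma, the trace condition becomes

$$\sum_\nu\frac{d_\nu}{d_\lambda}\,\mathsf J_\nu^{\lambda\lambda}=I\quad\text{for each }\lambda.\tag{17}$$

If $\nu$ is not a partition, then $\nu_d=-1$. It arises from a single $\lambda$, and Weyl's formula gives $d_\nu\ge d_\lambda$. So $\mathsf J_\nu\le I$, and all these blocks together contribute at most $\|\Omega\|^2=d$.

Now let $\nu$ be a partition. The branching rule $\Sigma_\lambda=\bigoplus_\nu\Sigma_\nu$ comes with isometric intertwiners $\iota_{\lambda\nu}:Q_\lambda\to Q_\nu\otimes\mathbb C^d$. Writing $|\cdot\rangle\!\rangle$ for vectorization, let $\Omega_\nu$ be the partial trace over $Q_\nu$ of the rank-one operator of the vector

$$\bigoplus_\lambda|\iota_{\lambda\nu}\pi_\lambda(\sqrt\rho)\rangle\!\rangle\in Q_\nu\otimes\mathcal K_\nu.$$

In $\operatorname{Sym}^N$ we have $\psi^{\otimes N}=\bigoplus_\lambda\sqrt{f_\lambda}\,|\pi_\lambda(\sqrt\rho)\rangle\!\rangle$. The projection of $\overline{\mathbb C^d}\otimes Q_\lambda$ onto $Q_\nu$ is the map $|j\rangle\otimes\phi\mapsto\sqrt{d_\nu/d_\lambda}\,\langle j|\iota_{\lambda\nu}\phi$. The block $\nu$ therefore contributes

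$$\operatorname{Tr}(\Lambda_\nu\mathsf J_\nu\Lambda_\nu\Omega_\nu),\qquad\Lambda_\nu=\bigoplus_\lambda\sqrt{f_\lambda d_\nu/d_\lambda}.$$

On the other hand, $\eta_N$ is obtained from $\psi^{\otimes N}$ by calling the first half of the last copy register $0$ and tracing out the other first halves. Register $0$ and the $N$ reference halves decompose as $\bigoplus_\nu\mathcal K_\nu\otimes\Sigma_\nu$. In this decomposition, $\eta_N=\bigoplus_\nu\Omega_\nu\otimes I_{\Sigma_\nu}$. Define

$$\Pi_N=\bigoplus_\nu\frac{\Lambda_\nu\mathsf J_\nu\Lambda_\nu}{Nf_\nu}\otimes I_{\Sigma_\nu},$$

and obtain $\Pi_i$ by exchanging registers $i$ and $N$. Then $\sum_i\operatorname{Tr}\Pi_i\eta_i$ is the total contribution of the partitions $\nu$.

Finally, $\sum_i\Pi_i$ is $N$ times the average of $\Pi_N$ over the symmetric group. By Schur's lemma it is block diagonal in $\lambda$. Its block $\lambda$ is the sum in (17) restricted to partitions $\nu$, tensored with $I_{\Sigma_\lambda}$. Hence $\sum_i\Pi_i\le I$. ∎

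### D Proof of Equation (15)

Put $M_a=np_a\rho_a$ and $m=\|M\|_F\ge n/\sqrt d=\Omega(d^{3/2})$. The residual phases maximize

$$\mathcal Q(z)=\Big\|\sqrt\varepsilon\sum_az_aM_a+\sum_az_aX_aE_a^\dagger\Big\|_F^2$$

over vectors $z$ of phases. For fixed $z$,

$$\mathbb E\mathcal Q(z)=\varepsilon\Big\|\sum_az_aM_a\Big\|_F^2+dn.$$

Since $\operatorname{Tr}M_aM_b\ge0$, we have $\|\sum_az_aM_a\|_F\le m$. The cross term in $\mathcal Q(z)$ is therefore a centered Gaussian with variance $O(m^3)$. The quadratic noise term is a sum of independent exponential variables. Its weights are the eigenvalues of $M$, each repeated $d$ times.

Put $y=2t+\log d=o(m)$. The Gaussian tail bound and Bernstein's inequality show that, except with probability $4e^{-y}$,

$$|\mathcal Q(z)-\mathbb E\mathcal Q(z)|=O\big(\sqrt y\,m^{3/2}+\sqrt{dy}\,m+ym\big)=o(m^2).$$

With probability $1-o(1)$, this holds for all $4^t$ vectors in $\{\pm1,\pm i\}^t$.

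To extend it to all phases, write the fluctuation as a Hermitian form $z^\dagger\mathsf Nz$. Any vector $z$ of phases equals $\sqrt2\,\mathbb Ew$ for a random $w\in\{\pm1,\pm i\}^t$ with independent coordinates. Then

$$z^\dagger\mathsf Nz=2\,\mathbb E\,w^\dagger\mathsf Nw-\operatorname{Tr}\mathsf N.$$

The trace is itself the average of the form over $\{\pm1,\pm i\}^t$. So the bound extends at the cost of a factor $3$.

Comparing the maximizer $z$ with the all-ones vector and using Definition 2, we obtain

$$o(m^2)\ \ge\ m^2-\Big\|\sum_az_aM_a\Big\|_F^2\ \ge\ \frac{\kappa m^2}2\sum_{a,b}p_ap_b|z_a-z_b|^2.$$

Hence some $b$ satisfies $\sum_ap_a|z_a-z_b|^2=o(1)$. This is (15) with $\theta=z_b$. ∎
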